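# The Limits of Output Mapping in Explicit Gradient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-Box Optimization (BBO) methods often rescale the observed costs and compress outliers before estimating a gradient. Explicit Gradient Learning (EGL) does so with two quantiles and a logarithmic squash, and its authors ask for output mappings that better reconcile robustness with linearity. We determine what such mappings can achieve for the infinite-sample mean-gradient over a ball in dimension $n\ge2$. We allow every monotone mapping that is computed from the local distribution of costs, is weakly continuous in it, and is invariant to shifts and rescalings.

If the samples are weighted equally, as in EGL, every such mapping that is not affine fails. There is a non-convex analytic function with bounded derivatives on which small, non-summable descent steps drive the cost to $+\infty$ from an open set of starting points. Among positive radial weights, only the Epanechnikov weight admits nonlinear mappings that cannot climb. These mappings are exactly the influence functions, up to scale, of an explicit location statistic. Within EGL's own family, the only safe mapping with sublinear tails is a hard clip at Epanechnikov-weighted quantiles, which descends a trimmed mean.

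## 1. Introduction

The costs seen by a Black-Box optimizer may span many orders of magnitude, and their range drifts as the search proceeds. Practical algorithms therefore pass them through an increasing map fitted to the recent samples. Such a map never reorders two costs, so it appears harmless. However, the map is refitted at every step, and nothing ensures that successive steps improve the same objective.

In EGL (Sinay et al., 2020), the ablation tests show that this *output mapping* is important. The analysis recovers the mean-gradient of the original cost when the mapping is linear. The implementation instead uses a mapping that is linear between two quantiles and logarithmic outside them. Appendix F of that paper leaves the conflict between linearity and normalization to future work.

**Related Work.** Kfir et al. (2025) extend the $O(\varepsilon)$ accuracy of EGL to weighted losses. Accuracy of this kind is a pointwise property, and it does not prevent the failure studied here. For unmapped costs, Kaya and Hashemi (2026) show that the expected perturbation update is a gradient field for all objectives exactly when the perturbation law is spherically symmetric. We sample from a ball, so that obstruction is absent.

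Data-dependent mappings are known in evolution strategies as fitness shaping (Wierstra et al., 2014; Salimans et al., 2017). The closest positive result concerns score-function updates with truncation selection, which monotonically improve a quantile of the cost (Ollivier et al., 2017; Akimoto and Ollivier, 2013; see also Goschin et al., 2013). Gradient estimators for tail means and trimmed means appear in Tamar et al. (2015) and Parmas et al. (2026). The link between clipping and the trimmed mean is classical (Hampel, 1974). These works supply mappings that come with an objective. We ask which mappings have one, and what happens to the others.

Our constructions borrow three old ideas: nontransitive comparisons of distributions (Steinhaus and Trybuła, 1959), cycles of a non-integrable differential form (Carathéodory, 1909), and the encoding of distributions by rapid oscillation (Young, 1937).

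**Our contribution.** We classify the shift- and scale-invariant, weakly continuous output mappings for the mean-gradient over a ball with $n\ge2$ (Theorem 1). With equal weights, only affine mappings are safe. Even truncation selection, which has a guarantee for score-function updates, can climb without bound.

For EGL's squash the failure is stronger. It occurs in every dimension, from every starting point, for all non-summable step sizes, and for all radii in any prescribed compact range (Theorems 2 and 3). It persists for large finite batches with clipped updates (Corollary 1). We also find all safe members of EGL's family of mappings (Theorem 3).

Sections 2 and 3 give the setting and explain the mechanism. Section 4 states the results and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Background

Let $V_\varepsilon(x)$ be the closed ball of radius $\varepsilon$ around $x\in\mathbb R^n$. The *mean-gradient* $g_\varepsilon(x)$ is the vector $g$ for which $g\cdot\tau$ best fits $f(x+\tau)-f(x)$, in least squares over this ball.

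Let $U$ be uniform on the unit ball $\mathbb B$, and let $U^w$ denote a random vector with density $w$. Since $\mathbb EU=0$ and $\mathbb EUU^T=I/(n+2)$, every continuous $f$ satisfies

$$
g_\varepsilon(x)=\frac{n+2}{\varepsilon}\,\mathbb E\big[Uf(x+\varepsilon U)\big]=\nabla_x\,\mathbb E f(x+\varepsilon U^K),
\qquad K(u)=\frac{n+2}{2|\mathbb B|}\,(1-\|u\|^2)_+ . \tag{1}
$$

Here $K$ is the Epanechnikov density. The second equality holds because $K$ is Lipschitz and $\nabla K(u)=-(n+2)u/|\mathbb B|$ inside the ball. It is a variant of the usual smoothing identity (Flaxman et al., 2005). Thus, without a mapping, EGL descends a local average of $f$.

For a law $P$ on $\mathbb R$, let $Q_\tau(P)=\inf\{y:P((-\infty,y])\ge\tau\}$. Fix $0<a<b<1$ and a continuous nondecreasing function $q$ with $q(-1)<q(1)$. The associated *squash rule* is

$$
r_P(y)=q\Big(\frac{y-\mu_P}{s_P}\Big),\qquad \mu_P=\frac{Q_a(P)+Q_b(P)}2,\qquad s_P=\frac{Q_b(P)-Q_a(P)}2, \tag{2}
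$$

with $r_P\equiv0$ if $s_P=0$. EGL uses $a=0.1$ and $b=0.9$, with $q(z)=z$ on $[-1,1]$ and $q(z)=\operatorname{sign}(z)(1+\log|z|)$ elsewhere.

## 3. Motivation

### 3.1 The Mapped Mean-Gradient

All laws on $\mathbb R$ below have compact support. A law is *spread* if it has no atoms and its support is an interval. It is *regular* if it has a density in $C^1(\mathbb R)$ whose positivity set is a bounded open interval. We identify a regular law with its density.

**Definition 1 (rule).** A *rule* assigns to each law $P$ a nondecreasing function $r_P:\mathbb R\to\mathbb R$, subject to three conditions.

- **(R1)** If $P'$ is the image of $P$ under $y\mapsto\mu+sy$ with $s>0$, then $r_{P'}(\mu+sy)=r_P(y)$.
- **(R2)** If $P_j\to P$ weakly, all supports lie in one bounded interval, and $P$ is spread, then $r_{P_j}\to r_P$ at every continuity point of $r_P$.
- **(R3)** If $P$ is regular, then $r_P$ is not constant on the interior of its support.

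Squash rules satisfy these conditions, because the quantiles of a spread law are distinct and weakly continuous. So do z-scores, their compositions with increasing functions, and truncation $r_P(y)=\mathbf 1\{y>Q_a(P)\}$.

We also allow the samples to be weighted when the mapping is fitted. A *weight* is a radial probability density $w$ that is positive in the open unit ball and zero outside it. EGL corresponds to the uniform weight.

**Definition 2 (mapped mean-gradient).** Let $P_x$ be the law of $f(x+\varepsilon U^w)$. The mapped mean-gradient is the mean-gradient of $r_{P_x}\circ f$ at $x$:

$$
\tilde g_\varepsilon(x)=\frac{n+2}{\varepsilon}\,\mathbb E\big[U\,r_{P_x}(f(x+\varepsilon U))\big].
$$

A *run* is a sequence $x_{k+1}=x_k-\alpha_k\tilde g_\varepsilon(x_k)$ with $\alpha_k>0$.

Our counterexamples are *ramps*: functions $f(x)=\eta x_1+\Pi(x)$, where $\eta>0$ and $\Pi$ is a trigonometric polynomial that is periodic in each coordinate. A ramp is analytic, its derivatives of every positive order are bounded, and its level sets have measure zero.

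Pointwise accuracy cannot distinguish between rules, as the next proposition shows.

**Proposition 1 (accuracy of the direction).** *Let $f$ have a $\kappa_f$-Lipschitz gradient and level sets of measure zero. For every rule and weight, $\tilde g_\varepsilon(x)$ lies in the closed convex cone generated by $\nabla f(V_\varepsilon(x))$. In particular:*

1. *$\tilde g_\varepsilon(x)\cdot\nabla f(x)\ge0$ whenever $\|\nabla f(x)\|\ge\kappa_f\varepsilon$.*
2. *If $f$ is a ramp and $e_1\cdot\tilde g_\varepsilon<0$ along the $x_1$-axis, then $\eta<\kappa_f\varepsilon$.*

What matters is whether errors of this size accumulate. We ask only for a very weak form of descent.

**Definition 3 (safety).** A *descent path* is a $C^1$ path $\gamma:[0,1]\to\mathbb R^n$ with $\tilde g_\varepsilon(\gamma(t))\cdot\gamma'(t)<0$ for all $t$. A rule and a weight are *safe* if

$$
\min_{V_\varepsilon(\gamma(1))}f\ \le\ \max_{V_\varepsilon(\gamma(0))}f
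$$

for every $\varepsilon>0$, every continuous $f$ with level sets of measure zero, and every descent path.

In words, the best cost near the end of the path must not exceed the worst cost near its start.

### 3.2 Illustrative Example

The following calculation shows the mechanism for EGL's squash. It is not used in the proofs.

Let the local cost be $\mu+sZ$. The variable $Z$ is uniform on $[-1,1]$ with probability $0.8$. It equals $-1$ with probability $0.1$, and equals an outlier value $\theta\ge1$ with probability $0.1$. Freeze the mapping and vary $(\mu,s,\theta)$. The mean mapped cost changes by

$$
\frac1s\,\mathbb E\big[q'(Z)(d\mu+Z\,ds+s\,dZ)\big]=\frac{9\theta+1}{10\,s\,\theta}\Big(d\mu+\frac{s\,d\theta}{9\theta+1}\Big).
$$

Changing the scale is free, while the price of moving the outlier is proportional to the scale. Push $\theta$ from $1$ to $11$ at scale $1$, double the scale, pull $\theta$ back, and restore the scale. If $\mu$ is adjusted so that the displayed change always vanishes, the whole distribution ends higher by $(\log10)/9$. Giving up half of this gain makes every part of the cycle a strict descent.

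A second mechanism affects every nonlinear rule. By (1), the gradient sees the costs through the weight $K$, while the mapping sees them through $w$. When $w\ne K$, one can run such a cycle in the first distribution while the shape of the second stays fixed.

## 4. Design & Analysis

### 4.1 Classification of Output Mappings

For a regular density $p$, define the Stieltjes integrals

$$
A(p)=\int p\,dr_p,\qquad T(p)=\frac1{A(p)}\int y\,p(y)\,dr_p(y).
$$

By (R3), $A(p)>0$, and $T(p)$ lies in the support of $p$. A *regular family* is a family $(p_\theta)_{\theta\in[\theta_0,\theta_1]}$ of regular densities that is jointly $C^1$ in $(\theta,y)$ and supported in one bounded interval.

**Definition 4.** A rule is *linear* if $r_p$ is affine on $\{p>0\}$ for every regular $p$. It is *exact* if every regular family satisfies

$$
T(p_{\theta_1})-T(p_{\theta_0})=\int_{\theta_0}^{\theta_1}\frac{\int r_{p_\theta}\,\partial_\theta p_\theta\,dy}{A(p_\theta)}\,d\theta .
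$$

Exactness says that $r_p/A(p)$ is an influence function of the statistic $T$. For a linear rule, $T$ is the mean.

**Theorem 1 (classification).** *Let $n\ge2$. A rule and a weight $w$ are safe if and only if*

- *(a) the rule is linear, or*
- *(b) the rule is exact and $w=K$ almost everywhere.*

*If neither holds, then for every $\varepsilon>0$ there are a ramp $f$ and constants $c,\delta,\bar\alpha>0$ with the following property. Every run that starts within distance $\delta$ of the $x_1$-axis and has all $\alpha_k\le\bar\alpha$ satisfies*

$$
f(x_k)\ \ge\ f(x_0)+c\,\eta\sum_{i<k}\alpha_i-2\|\Pi\|_\infty . \tag{3}
$$

With EGL's uniform weight, case (b) is unavailable. Hence no nonlinear rule is safe, however slight its nonlinearity.

The order of the slope is optimal. By (R1), replacing $f(x)$ with $Cf(x/\varepsilon)$ only rescales the mapped mean-gradient. The ramp for radius $1$ therefore gives, for any $\kappa_f$ and $\varepsilon$, a ramp with $\kappa_f$-Lipschitz gradient and slope $\eta=c'\kappa_f\varepsilon$. Here $c'>0$ depends only on the rule, the weight and $n$. Proposition 1 shows that $c'<1$.

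### 4.2 Climbing from Every Starting Point

For an inexact rule, neither the weight nor the step size can help.

**Theorem 2.** *Let $n\ge1$, let the rule be inexact, let $w$ be any weight, and let $0<\varepsilon_-\le\varepsilon_+$. There are a ramp $f$, depending only on $x_1$, and a constant $c>0$ such that*

$$
e_1\cdot\tilde g_\varepsilon(x)\le-c\qquad\text{for all }x\in\mathbb R^n\text{ and all }\varepsilon\in[\varepsilon_-,\varepsilon_+].
$$

*Consequently (3) holds for every starting point and all positive step sizes, even if the radius varies arbitrarily in $[\varepsilon_-,\varepsilon_+]$. The same is true if $U$ and $U^w$ are both uniform on $[-1,1]^n$ and the factor $n+2$ is replaced by $3$.*

We include the cube because EGL's table of hyperparameters describes its exploration in that form.

### 4.3 Safe Squash Functions

**Theorem 3.** *The squash rule (2) is exact if and only if $q$ is affine on each of $(-\infty,-1]$, $[-1,1]$ and $[1,\infty)$.*

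*Suppose that it is, with slopes $\sigma_-,\sigma_0,\sigma_+$, and take $w=K$. For continuous $f$ put*

$$
W(x)=\sigma_-\int_0^aQ_\tau(P_x)\,d\tau+\sigma_0\int_a^bQ_\tau(P_x)\,d\tau+\sigma_+\int_b^1Q_\tau(P_x)\,d\tau .
$$

1. *The function $W$ is $C^1$, and $\tilde g_\varepsilon(x)=\nabla W(x)/s_{P_x}$ wherever $s_{P_x}>0$.*
2. *Let $f$ be $L$-Lipschitz and put $\kappa=\sqrt{n+2}\,(\sigma_-+\sigma_0+\sigma_+)L/\varepsilon$. Along every run with $\alpha_k\le s_{P_{x_k}}/\kappa$, the values $W(x_k)$ are nonincreasing and $f(x_k)\le f(x_0)+2L\varepsilon$.*

EGL's logarithmic squash is therefore inexact, and Theorem 2 applies to it.

Now let $n\ge2$ and require $q(z)=o(|z|)$, so that outliers are truly compressed. Theorems 1 and 3 leave one safe design, up to an affine change of $q$: clip the costs at the two quantiles, and compute those quantiles with weights proportional to $1-\|u\|^2$. This needs no additional function evaluations.

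### 4.4 Monte-Carlo Approximation

Draw $m$ points $z_i$ independently and uniformly from the ball or cube of radius $\varepsilon$ around $x$. Let $\hat P$ be the empirical law of their costs and put $\tilde y_i=r_{\hat P}(f(z_i))$. The estimate in Theorem 1 of Sinay et al. (2020), applied to the mapped costs, is

$$
\hat g=\arg\min_g\sum_{i,j}\big|(z_j-z_i)\cdot g-\tilde y_j+\tilde y_i\big|^2 .
$$

**Corollary 1.** *Use EGL's squash rule, and fix $n\ge1$, $M>0$ and $0<\varepsilon_-\le\varepsilon_+$. There are a ramp $f$ and an integer $m_0$ with the following property. Suppose each step uses a fresh batch of size $m\ge m_0$, a radius in $[\varepsilon_-,\varepsilon_+]$ chosen before the batch, and the update*

$$
x_{k+1}=x_k-\alpha_k\min(1,M/\|\hat g\|)\,\hat g .
$$

*If the steps $\alpha_k>0$ are deterministic, bounded and non-summable, then $f(x_k)\to+\infty$ almost surely from every starting point.*

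## 5. Conclusions

In the setting of Theorem 1, the conflict between linearity and robustness cannot be resolved by changing the output mapping alone. Any nonlinearity lets errors of order $\kappa_f\varepsilon$ add up to an unbounded ascent. A resolution exists once the mapping is fitted with the weight that the mean-gradient itself uses.

These are worst-case results. The ramps are non-convex and oscillate on a scale much finer than $\varepsilon$, and we do not estimate their constants. For a fixed smooth function, Proposition 1 limits the effect as $\varepsilon\to0$. We do not model EGL's network, replay buffer or trust region, and we make no claim about its benchmark performance.

## Appendix A. Theoretical Analysis

### A.1 Passing to the Limit

We use a standard fact about continuous convergence. If $\phi_j(z_j)\to\phi(z)$ whenever $z_j\to z$ in a compact metric space, then $\phi$ is continuous and $\phi_j\to\phi$ uniformly.

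**Lemma 1.** *Let $P_j\to P$ as in (R2).*

1. *If $(X_j,Y_j)$ are uniformly bounded and converge in law to $(X,Y)$, and $Y$ has no atoms, then $\mathbb E[X_jr_{P_j}(Y_j)]\to\mathbb E[Xr_P(Y)]$.*
2. *If continuous functions $h_j$ vanish outside one bounded interval and converge uniformly to $h$, then $\int r_{P_j}h_j\to\int r_Ph$.*

*Proof.* By monotonicity and (R2), the functions $r_{P_j}$ are uniformly bounded on bounded sets. For the same reasons, $r_{P_j}(y_j)\to r_P(y)$ whenever $y_j\to y$ and $r_P$ is continuous at $y$. This excludes only countably many $y$. Both claims follow by dominated convergence, the first after a Skorokhod representation. ∎

### A.2 Ascending Cycles of Distributions

Let $(p_\theta)$ be a regular family and let $r_\theta$ be nondecreasing functions. Define

$$
A(\theta)=-\int r_\theta\,p_\theta',\qquad B(\theta)=-\int r_\theta\,(zp_\theta)',\qquad D(\theta)=\int r_\theta\,\partial_\theta p_\theta,
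$$

where primes on densities are derivatives in $z$. Assume that these three functions are continuous and that $A>0$. Put $T=B/A$, and define the *defect*

$$
\Delta=T(\theta_1)-T(\theta_0)-\int_{\theta_0}^{\theta_1}\frac DA\,d\theta .
$$

When $r_\theta=r_{p_\theta}$, integration by parts shows that $A$ and $T$ agree with Section 4.1. Their continuity, and that of $D$, follows from Lemma 1. A rule is thus exact precisely when all these defects vanish.

**Lemma 2 (ascending cycle).** *Suppose $\Delta\ne0$. There are $1$-periodic $C^1$ functions $\theta(t)\in[\theta_0,\theta_1]$ and $s(t)\in[1,2]$, and a $C^1$ function $\mu$ with $\mu(t+1)=\mu(t)+|\Delta|/2$, such that*

$$
\pi_t(y)=\frac1{s(t)}\,p_{\theta(t)}\Big(\frac{y-\mu(t)}{s(t)}\Big),\qquad \rho_t(y)=r_{\theta(t)}\Big(\frac{y-\mu(t)}{s(t)}\Big)
$$

*satisfy $\int\rho_t\,\partial_t\pi_t\,dy\le-c_0$ for all $t$, with $c_0>0$.*

*Proof.* With $z=(y-\mu)/s$, the chain rule gives

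$$
\partial_t\pi_t=\frac1s\Big(\dot\theta\,\partial_\theta p_\theta-\frac{\dot\mu}s\,p_\theta'-\frac{\dot s}s\,(zp_\theta)'\Big).
$$

Therefore

$$
\int\rho_t\,\partial_t\pi_t\,dy=\frac As\Big(\dot\mu+T\dot s+s\frac DA\dot\theta\Big). \tag{4}
$$

The integral of $T\,ds+s(D/A)\,d\theta$ counterclockwise around the rectangle $[\theta_0,\theta_1]\times[1,2]$ is

$$
\int_{\theta_0}^{\theta_1}\frac DA+T(\theta_1)-2\int_{\theta_0}^{\theta_1}\frac DA-T(\theta_0)=\Delta .
$$

Let $(\theta(t),s(t))$ traverse this rectangle once per unit time, with zero velocity at the corners. Choose the orientation for which the integral is $-|\Delta|$. Define $\mu$ by

$$
\dot\mu=-T\dot s-s\frac DA\dot\theta-\frac{|\Delta|}2 .
$$

Then $\mu$ gains $|\Delta|/2$ per period, and (4) is at most $-|\Delta|\min A/4$. ∎

**Lemma 3 (nonlinearity produces a defect).** *Let $p$ be regular. Let $r$ be nondecreasing and not affine on an open interval $J\subset\{p>0\}$. There is $\zeta\in C_c^\infty(J)$ with $\int\zeta=0$ and $\int r\zeta>0$ that has the following property. For every $\beta\ne0$ and $\bar\theta>0$, there are $0<\theta_0<\theta_1<\bar\theta$ such that $p_\theta=p+\beta\theta\zeta$ is a regular family on $[\theta_0,\theta_1]$ and has nonzero defect for $r_\theta\equiv r$.*

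*Proof.* On the space of test functions on $J$ with integral zero, consider the linear functionals

$$
A_1=-\int r\zeta',\qquad D_1=\int r\zeta .
$$

If the first vanished identically, the distributional derivative of $r$ would be constant on $J$. If the second vanished identically, $r$ would be constant on $J$. Both are excluded. A vector space is not a union of two proper subspaces, so some $\zeta$ has $A_1D_1\ne0$. Choose its sign so that $D_1>0$.

For small $\theta$, the density $p_\theta$ is regular and $A(\theta)=\int p_\theta\,dr>0$. Moreover,

$$
A=A_0+\beta\theta A_1,\qquad B=B_0+\beta\theta B_1,\qquad D=\beta D_1
$$

for constants $A_0,B_0,B_1$. Hence

$$
\frac{dT}{d\theta}-\frac DA=\frac{\beta(A_0B_1-A_1B_0-A_0D_1)-\beta^2A_1D_1\,\theta}{A^2}.
$$

The numerator is a nonconstant affine function of $\theta$. Take any short interval near $0$, inside $(0,\bar\theta)$, on which it does not vanish. ∎

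### A.3 From Distributions to a Deterministic Ramp

A *noisy ramp* is a weakly continuous family $(\nu_x)_{x\in\mathbb R^n}$ of regular laws with locally uniformly bounded supports, subject to two periodicity conditions. The family is $4$-periodic in $x_2,\dots,x_n$. For some $\ell,h>0$, the law $\nu_{x+\ell e_1}$ is the shift of $\nu_x$ by $h$. Define

$$
\bar P_{x,\varepsilon}=\mathbb E\,\nu_{x+\varepsilon U^w},\qquad G(x,\varepsilon)=\frac{n+2}\varepsilon\,\mathbb E\Big[U\int r_{\bar P_{x,\varepsilon}}\,d\nu_{x+\varepsilon U}\Big].
$$

The law $\bar P_{x,\varepsilon}$ has no atoms, and we claim that it is spread. Suppose its support had a gap. By weak continuity, every $\nu_{x+\varepsilon u}$ with $u\in\mathbb B$ would give that gap zero mass, and would therefore lie entirely on one side of it. The side depends continuously on $u$ and $\mathbb B$ is connected. All the mass would then lie on one side, a contradiction.

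**Lemma 4 (removing the noise).** *For every noisy ramp there are ramps $f_N$, of slope $h/\ell$, whose mapped mean-gradients converge to $G$ uniformly on $\mathbb R^n\times[\varepsilon_-,\varepsilon_+]$. The function $G$ is continuous and bounded there. If $\nu_x$ depends only on $x_1$, so does $f_N$.*

*Proof.* The function $Q(x,\tau)=Q_\tau(\nu_x)$ is continuous on $\mathbb R^n\times(0,1)$. The difference $Q(x,\tau)-hx_1/\ell$ is bounded and periodic in $x$. Let $\chi(\phi)=2\operatorname{dist}(\phi,\mathbb Z)$, and for $N\ge3$ put

$$
F_N(x)=Q\Big(x,\ \frac1N+\Big(1-\frac2N\Big)\chi(Nx_1/\ell)\Big).
$$

Then $F_N-hx_1/\ell$ is continuous and periodic. Choose a trigonometric polynomial $\Pi_N$ with the same periods and within $1/N$ of it. If $F_N$ depends only on $x_1$, choose $\Pi_N$ likewise. Set $f_N=hx_1/\ell+\Pi_N$.

By (R1), both $G$ and the mapped mean-gradient of $f_N$ are periodic in $x$. It therefore suffices to prove convergence along every sequence $(x^N,\varepsilon^N)\to(x,\varepsilon)$.

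Let $X$ be $U$ or $U^w$, and let $\Theta_N$ be $N(x^N_1+\varepsilon^NX_1)/\ell$ modulo $1$. Since $X$ has a density, the Riemann–Lebesgue lemma gives

$$
\mathbb E\,e^{i\xi\cdot X+2\pi ij\Theta_N}\to0\qquad(\xi\in\mathbb R^n,\ j\in\mathbb Z\setminus\{0\}).
$$

Thus $(X,\Theta_N)$ converges in law to $(X,\Theta)$, where $\Theta$ is uniform on the circle and independent of $X$. The variable $\chi(\Theta)$ is uniform on $(0,1)$. By continuity of $Q$,

$$
\big(X,\ f_N(x^N+\varepsilon^NX)\big)\ \Longrightarrow\ (X,Y),\qquad Y=Q(x+\varepsilon X,\chi(\Theta)). \tag{5}
$$

Given $X$, the variable $Y$ has law $\nu_{x+\varepsilon X}$, and all these variables are uniformly bounded.

Taking $X=U^w$ shows that the laws used to fit the mapping converge to the spread law $\bar P_{x,\varepsilon}$. Taking $X=U$ and applying Lemma 1 shows that the mapped mean-gradients converge to $G(x,\varepsilon)$. ∎

### A.4 Proof of Theorem 2

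Since the rule is inexact, some regular family has nonzero defect for $r_\theta=r_{p_\theta}$. Let $\pi_t$ and $\rho_t$ be given by Lemma 2. By (R1), $\rho_t=r_{\pi_t}$.

For $\lambda>0$ consider the noisy ramp $\nu_x=\pi_{\lambda x_1}$. Write $t=\lambda x_1$. Since $\mathbb EU=0$,

$$
\frac{G(x,\varepsilon)}\lambda=\int r_{\bar P_{x,\varepsilon}}(y)\,(n+2)\,\mathbb E\Big[U\,\frac{\pi_{t+\lambda\varepsilon U_1}(y)-\pi_t(y)}{\lambda\varepsilon}\Big]dy .
$$

Take any sequences $\lambda_j\to0$, $t_j\to t$ and $\varepsilon_j\in(0,\varepsilon_+]$. The corresponding laws $\bar P$ converge weakly to $\pi_t$. The difference quotients converge uniformly to $U_1\partial_t\pi_t$. By Lemma 1 and the identity $(n+2)\mathbb E[UU_1]=e_1$,

$$
\frac G{\lambda_j}\ \longrightarrow\ \Big(\int\rho_t\,\partial_t\pi_t\Big)e_1 .
$$

By periodicity we may restrict $t$ to $[0,1]$. Compactness then gives a $\lambda>0$ for which $e_1\cdot G\le-\lambda c_0/2$ for all $x$ and all $\varepsilon\le\varepsilon_+$.

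Lemma 4 now gives a ramp with $e_1\cdot\tilde g_\varepsilon\le-c$ on $\mathbb R^n\times[\varepsilon_-,\varepsilon_+]$, where $c=\lambda c_0/4$. Step $k$ of any run increases the first coordinate by at least $c\alpha_k$, which implies (3).

This proof and Section A.3 use only the following facts about the sampling. The vectors $U$ and $U^w$ are bounded and have densities, $U^w$ has connected support, $\mathbb EU=0$, and $(n+2)\mathbb EUU^T=I$. All of them hold for the cube with $3$ in place of $n+2$. ∎

### A.5 Proof of Theorem 1

**Sufficiency.** Let $f$ be continuous with level sets of measure zero, so that every $P_x$ is spread. Let $\gamma$ be a descent path.

Let $Z$ be independent of $U$ and have a smooth density $\varphi$ that is positive exactly on $(-1,1)$. Put $\varphi_\delta(y)=\varphi(y/\delta)/\delta$ and

$$
p_x^\delta(y)=\mathbb E\,\varphi_\delta\big(y-f(x+\varepsilon U^w)\big).
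$$

This density is regular. It is positive exactly on the interval $(\min_{V_\varepsilon(x)}f-\delta,\ \max_{V_\varepsilon(x)}f+\delta)$, and it converges weakly to $P_x$ as $\delta\to0$.

In case (a), each $r_{p^\delta_x}$ is affine on that interval. By (R2), $r_{P_x}$ is affine on the interior of the support of $P_x$. Hence $\tilde g_\varepsilon(x)$ is a nonnegative multiple of $\nabla_x\mathbb Ef(x+\varepsilon U^K)$. This local average decreases along $\gamma$, which proves safety.

In case (b), identity (1) shows that $t\mapsto p^\delta_{\gamma(t)}$ is a regular family. It also gives

$$
\int r_{p^\delta_{\gamma(t)}}\,\partial_tp^\delta_{\gamma(t)}\,dy=\gamma'(t)\cdot\frac{n+2}\varepsilon\,\mathbb E\Big[U\,r_{p^\delta_{\gamma(t)}}\big(f(\gamma(t)+\varepsilon U)+\delta Z\big)\Big].
$$

By Lemma 1, along any $\delta_j\to0$ and $t_j\to t$, the right side converges to $\gamma'(t)\cdot\tilde g_\varepsilon(\gamma(t))<0$. For small $\delta$ it is therefore negative on all of $[0,1]$.

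Exactness now gives $T(p^\delta_{\gamma(1)})<T(p^\delta_{\gamma(0)})$. Since $T(p)$ lies in the support of $p$,

$$
\min_{V_\varepsilon(\gamma(1))}f-\delta\ \le\ \max_{V_\varepsilon(\gamma(0))}f+\delta .
$$

Let $\delta\to0$.

**Necessity.** We construct a ramp that satisfies (3) and has $e_1\cdot\tilde g_\varepsilon\le-c$ on the $x_1$-axis. Long segments of the axis then violate Definition 3.

If the rule is inexact, Theorem 2 supplies the ramp. It remains to treat a nonlinear rule with $w\ne K$. By rescaling, we may take $\varepsilon=1$. Write $x=(x_1,v)$ with $v\in\mathbb R^{n-1}$, and let $V^w,V^K$ be the last $n-1$ coordinates of $U^w,U^K$.

*Step 1: a profile that separates the two weights.* A radial law on the ball is determined by the even moments of its radius. For such a law, $\mathbb E\|V\|^{2j}$ is a positive multiple of the $2j$-th moment of the radius, with a factor that depends only on $n$ and $j$. Since $w\ne K$, some $j\ge1$ therefore satisfies

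$$
\beta:=\mathbb E\|V^K\|^{2j}-\mathbb E\|V^w\|^{2j}\ne0 .
$$

Put $\psi(v)=\|v\|^{2j}-\mathbb E\|V^w\|^{2j}$ on $[-2,2]^{n-1}$, and extend it $4$-periodically to a continuous function. For $\|v\|<1$ let

$$
\psi^w(v)=\mathbb E\,\psi(v+V^w),\qquad \psi^K(v)=\mathbb E\,\psi(v+V^K).
$$

Then $\psi^w(0)=0$ and $\psi^K(0)=\beta$. The function $\psi^K$ is even and strictly convex, so

$$
v\cdot\nabla\psi^K(v)>0\qquad(0<\|v\|<1). \tag{6}
$$

*Step 2: the noisy ramp.* Choose a regular $p$ such that $r:=r_p$ is not affine on $J=\{p>0\}$. Take $\zeta$ from Lemma 3. Choose $\bar\theta$ so small that $p+u\zeta$ is regular whenever $|u|\le\bar\theta\|\psi\|_\infty$.

Lemma 3 provides an interval $[\theta_0,\theta_1]\subset(0,\bar\theta)$ on which the family $p+\beta\theta\zeta$, with the fixed mapping $r$, has nonzero defect. Let $\theta(t),s(t),\mu(t)$ come from Lemma 2 for this family. Define

$$
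\pi^0_t(y)=\frac1s\,p\Big(\frac{y-\mu}s\Big),\qquad \xi_t(y)=\frac\theta s\,\zeta\Big(\frac{y-\mu}s\Big).
$$

By (R1), $r_{\pi_t^0}(y)=r((y-\mu)/s)$. Lemmas 2 and 3 then give, for all $t$,

$$
\int r_{\pi_t^0}\,\partial_t(\pi_t^0+\beta\xi_t)\le-c_0,\qquad \int r_{\pi^0_t}\,\xi_t\ge\theta_0\int r\zeta>0 . \tag{7}
$$

Let $\nu_{(x_1,v)}$ have density $\pi^0_t+\psi(v)\xi_t$, where $t=\lambda x_1$. This is a noisy ramp.

*Step 3: the limit $\lambda\to0$.* Restrict to $\|v\|\le1/2$, and write $G=(G_1,G_\perp)$ and $\bar P=\bar P_{x,1}$. Apply (1) to the density of $\nu_x$ at each fixed $y$. With $t'=t+\lambda U_1^K$, we obtain

$$
\frac{G_1}\lambda=\int r_{\bar P}\ \mathbb E\big[\dot\pi^0_{t'}+\psi(v+V^K)\,\dot\xi_{t'}\big],\qquad
G_\perp=\int r_{\bar P}\ \mathbb E\big[\nabla\psi(v+V^K)\,\xi_{t'}\big].
$$

As $\lambda\to0$, the law $\bar P$ converges to the regular law $\pi^0_t+\psi^w(v)\xi_t$. Let $\rho_{t,v}$ be the mapping that the rule assigns to this limit. By Lemma 1, periodicity and continuous convergence, we have uniformly in $(t,v)$

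$$
\frac{G_1}\lambda\to\Omega(t,v):=\int\rho_{t,v}\big(\dot\pi^0_t+\psi^K(v)\dot\xi_t\big),\qquad
G_\perp\to\Gamma(t,v)\,\nabla\psi^K(v),
$$

where $\Gamma(t,v)=\int\rho_{t,v}\,\xi_t$. Both $\Omega$ and $\Gamma$ are continuous and are periodic in $t$.

At $v=0$ we have $\rho_{t,0}=r_{\pi^0_t}$, so (7) gives $\Omega\le-c_0$ and $\Gamma>0$. Choose $\delta\le1/2$ such that $\Omega<0$ and $\Gamma>0$ whenever $\|v\|\le\delta$.

*Step 4: an invariant tube.* Use (6) and compactness to fix a small $\lambda$. Then use Lemma 4 to fix a large $N$. We obtain a ramp and constants $c,c_1,C>0$ such that, writing $\tilde g=(\tilde g_1,\tilde g_\perp)$ for its mapped mean-gradient,

$$
\tilde g_1\le-c\ \text{ and }\ \|\tilde g\|\le C\quad\text{for }\|v\|\le\delta,\qquad\qquad v\cdot\tilde g_\perp\ge c_1\quad\text{for }\tfrac\delta2\le\|v\|\le\delta .
$$

Let $\alpha\le\bar\alpha:=\min(\delta/(2C),\,2c_1/C^2)$. If $\|v\|\le\delta/2$, one step keeps $\|v\|\le\delta$. If $\delta/2\le\|v\|\le\delta$, then

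$$
\|v-\alpha\tilde g_\perp\|^2\le\|v\|^2-2\alpha c_1+\alpha^2C^2\le\|v\|^2 .
$$

The run thus stays in the tube $\|v\|\le\delta$. Its first coordinate gains at least $c\alpha_k$ at step $k$, which proves (3). ∎

### A.6 Proof of Theorem 3

Suppose first that $q$ is not affine on one of the three intervals. Then it is not affine on some bounded open interval $J$ that contains neither $-1$ nor $1$. Choose a regular $p$ that is positive on $J$ and has $Q_a(p)=-1$ and $Q_b(p)=1$.

Apply Lemma 3 with $r=q$ and $\beta=1$. The perturbation $\zeta$ has integral zero and is supported in $J$, so it changes neither quantile. Hence $r_{p_\theta}=q$ throughout the family, and the nonzero defect shows that the rule is inexact.

Now suppose that $q$ is affine on all three intervals and that $w=K$. The formula of Rockafellar and Uryasev (2002) states that, for $0<\tau<1$,

$$
S_\tau(x):=\int_\tau^1Q_u(P_x)\,du=\min_{c}\Big\{(1-\tau)c+\mathbb E\big(f(x+\varepsilon U^K)-c\big)_+\Big\},
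$$

and that the minimizers are the $\tau$-quantiles of $P_x$. The support of $P_x$ is an interval or a point, so the minimizer is unique. It is also locally bounded in $x$.

By (1), the expression in braces has an $x$-gradient that is jointly continuous in $(x,c)$. Danskin's theorem (1967) says that such a minimum is $C^1$, with gradient evaluated at the minimizer. Therefore

$$
\nabla S_\tau(x)=\frac{n+2}\varepsilon\,\mathbb E\Big[U\big(f(x+\varepsilon U)-Q_\tau(P_x)\big)_+\Big].
$$

We have

$$
W=\sigma_-\,\mathbb Ef(x+\varepsilon U^K)+(\sigma_0-\sigma_-)S_a+(\sigma_+-\sigma_0)S_b .
$$

Since $\mathbb EU=0$, additive constants in the integrand do not matter. Writing $Q_a,Q_b$ for the quantiles of $P_x$, we get

$$
\nabla W(x)=\frac{n+2}\varepsilon\,\mathbb E\big[U\phi_x(f(x+\varepsilon U))\big],
$$

$$
\phi_x(y)=\sigma_-\min(y,Q_a)+\sigma_0\operatorname{median}(Q_a,y,Q_b)+\sigma_+\max(y,Q_b).
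$$

When $s_{P_x}>0$, the function $\phi_x$ differs from $s_{P_x}r_{P_x}$ by a constant. This proves part 1.

It follows that $W$ decreases along descent paths. After division by $\sigma_-a+\sigma_0(b-a)+\sigma_+(1-b)>0$, it lies between the minimum and the maximum of $f$ on $V_\varepsilon(x)$. The rule is thus safe with the weight $K$, and Theorem 2 shows that it must be exact.

For part 2, couple the laws $P_x$ through the same vector $U^K$. This shows that their quantiles are $L$-Lipschitz in $x$. Hence $x\mapsto\phi_x(f(x+\varepsilon u))$ is $(\sigma_-+\sigma_0+\sigma_+)L$-Lipschitz for each $u$. Since $\mathbb E|e\cdot U|\le(n+2)^{-1/2}$ for unit vectors $e$, the gradient $\nabla W$ is $\kappa$-Lipschitz.

Each step of the run is a gradient step on $W$ with step size at most $1/\kappa$, so it does not increase $W$. The normalized $W$ is within $L\varepsilon$ of $f$, which gives the last inequality. ∎

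### A.7 Proof of Corollary 1

By Theorem 3 the rule is inexact. Take the noisy ramp of Section A.4 with the uniform weight, and the ramps $f_N$ of Lemma 4. For some $c,C>0$ we have $e_1\cdot G\le-c$ and $\|G\|\le C$ on $\mathbb R^n\times[\varepsilon_-,\varepsilon_+]$.

We claim that $\hat g-G(x,\varepsilon)\to0$ in probability as $N,m\to\infty$, uniformly in $(x,\varepsilon)$. By periodicity and compactness, it suffices to consider sequences along which $(x,\varepsilon)$ converges.

Consider the empirical law of the pairs $((z_i-x)/\varepsilon,\ f_N(z_i))$. Its integral against a fixed bounded continuous function has variance $O(1/m)$. By (5), it converges weakly in probability to the law of $(U,Y)$. Every subsequence thus has a further subsequence along which this convergence is almost sure.

The vector $\hat g$ is the inverse empirical covariance of the $z_i$ times their empirical covariance with the $\tilde y_i$. By Lemma 1 it converges to $G(x,\varepsilon)$ along these subsequences. This proves the claim.

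On the event $\|\hat g-G\|\le c/2$, the first coordinate of the clipped estimate is at most

$$
-c_2:=-\frac c2\min\Big(1,\frac M{C+c}\Big).
$$

Off this event it is at most $M$. Fix $N$ and $m_0$ so large that its expectation is at most $-c_2/2$ for all $x$, all $\varepsilon\in[\varepsilon_-,\varepsilon_+]$ and all $m\ge m_0$.

Put $R_k=\sum_{i\le k}\alpha_i$. Then

$$
e_1\cdot(x_{k+1}-x_0)\ \ge\ \frac{c_2}2R_k+\sum_{i\le k}\alpha_id_i ,
$$

where the $d_i$ are martingale differences bounded by $2M$. Since the steps are bounded, $\sum_k\alpha_k^2/R_k^2<\infty$. Martingale convergence and Kronecker's lemma show that the last sum is $o(R_k)$ almost surely. Hence $e_1\cdot x_k\to+\infty$, and so $f_N(x_k)\to+\infty$. ∎

### A.8 Proof of Proposition 1

If $r$ is smooth and nondecreasing, (1) gives

$$
\frac{n+2}\varepsilon\,\mathbb E\big[U\,r(f(x+\varepsilon U))\big]=\mathbb E\big[r'(f(x+\varepsilon U^K))\,\nabla f(x+\varepsilon U^K)\big],
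$$

which lies in the stated cone. For $r=r_{P_x}$, mollify $r$. The mollifications are nondecreasing, are uniformly bounded on bounded sets, and converge outside a countable set. Since $f(x+\varepsilon U)$ has no atoms, the left side converges to $\tilde g_\varepsilon(x)$.

For $z\in V_\varepsilon(x)$ we have

$$
\nabla f(z)\cdot\nabla f(x)\ge\|\nabla f(x)\|\big(\|\nabla f(x)\|-\kappa_f\varepsilon\big),
$$

which gives part 1.

For part 2, the derivative $\partial_1f$ has mean $\eta$ over a period of the axis. Hence $\partial_1f(x)\ge\eta$ at some point $x$ of the axis. If $\eta\ge\kappa_f\varepsilon$, then $\partial_1f\ge0$ on $V_\varepsilon(x)$. This forces $e_1\cdot\tilde g_\varepsilon(x)\ge0$, a contradiction. ∎
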